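# Sequential Change Detection for Multiple Data Streams with Private Intermediate Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DP-SUM-CUSUM procedure of Zhang, Xie and Zhang has a differentially private alarm time, but it keeps exact CUSUM statistics in memory. We study the detection delay when the memory itself must be $\varepsilon$-differentially private at all times. There are $K$ independent streams, and an unknown set of at least $m$ of them changes from $f_0$ to $f_1$. The two densities are known and fixed, and have finite $\chi^2$-divergence. For $\varepsilon\le1$ and average run length at least $\gamma=e^L$, $L\ge12$, we prove that the minimax delay has order
$$1+\frac1{\varepsilon^2}\log\Big(1+\frac{\varepsilon^2KL}{m^2}\Big)+\frac{L}{\min\{m\varepsilon,(m\varepsilon)^2\}}$$
whenever this quantity is $O(\sqrt\gamma)$. The lower bound covers all adaptively chosen mechanisms, and one procedure attains it without knowing $m$. We also find the exact leading constant in a high-privacy regime where the logarithmic term dominates. Finally, we show that mechanisms that ignore earlier outputs can be polynomially slower.

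## I. Introduction

A multi-stream change detector has to combine weak evidence from many sources without knowing which of them have changed. Zhang, Xie and Zhang [1] do this under differential privacy by comparing a noisy sum of CUSUM statistics with a noisy threshold. One of their motivations is that intermediate statistics can leak personal data. Their guarantee, however, covers only the alarm time. The CUSUM statistics are stored exactly, and two consecutive positive values of one of them reveal the log-likelihood ratio of an individual observation.

This work asks how far the guarantee can be strengthened, and at what cost in delay. We keep the neighboring relation of [1] and let the detector see each row of $K$ observations in the clear. We require that everything it retains from one time step to the next be safe to publish. We call such detectors *public-state* procedures.

Our results concern streams with a common known pair $(f_0,f_1)$ of finite $\chi^2$-divergence, and $\varepsilon\le1$. Write $L=\log\gamma$, where $\gamma$ is the required average run length, and let $m$ be the number of affected streams.

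1. We construct a public-state procedure that does not know $m$ and bound its delay (Theorems 1 and 2). For a fixed pair and $m\ge1/\varepsilon$, the delay is $O(1+(\sqrt{KL}+L)/(m\varepsilon))$. The guarantee in [1] has order at least $(K+L)/(m\varepsilon)$. In this range, both the privacy and the dependence on $K$ can therefore be improved.
2. We prove a matching lower bound, valid for $L\ge12$ and delays up to order $\sqrt\gamma$ (Theorem 3). It shows that the first-order rate $L/(m\varepsilon)$ of [1] cannot be kept with a public state when $m\varepsilon$ is small. It also shows that feedback from earlier outputs is needed in general.
3. We determine the exact first-order delay for known $m$ when $\varepsilon\to0$, $\varepsilon^2KL/m^2\to\infty$, $m\ge\max\{\sqrt L,\varepsilon L\}$, and the delay is $o(\sqrt\gamma)$ (Theorem 4).

The main difficulty is that a detector can learn where the change is and then pool the suspected streams under a single noise variable. Its outputs are then dependent across both streams and time. We handle this by bounding how fast the posterior probability that a stream is affected can grow.

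Section II defines the model. Section III presents the procedure, and Section IV proves the lower bounds and the exact constant. Section V compares the results with [1], and Section VI concludes.

### A. Related Work

Sums of CUSUM statistics are due to Mei [3]. Without privacy, Chan [4] found the optimal delay for sparse Gaussian changes, extending the detection boundary of Ingster [5] and Donoho and Jin [6]. The curve in Theorem 4 is theirs, evaluated at different arguments. Their lower bounds use a likelihood ratio that factors over the streams, which is not available here.

Private change detection with a trusted memory is studied in [1], [2], [7], and optimal rates for private testing with e-values are obtained in [8]. Locally private change-point problems are treated in [9], [10].

Protecting an algorithm's memory is the idea of pan-privacy [11]. Amin, Joseph and Mao [12] showed that pure pan-privacy against repeated intrusions is equivalent to sequentially interactive local privacy when records arrive one at a time. In [1], $K$ separately protected records arrive together. The same reasoning then leads to mechanisms with per-attribute privacy, a notion studied in [13], and these mechanisms can pool streams.

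Sparse support recovery and sparse mean estimation under local privacy are studied in [14] and [15], and the latter shows that interaction helps. Our screening step is in the spirit of distilled sensing [16]. We know of no earlier minimax delay bound for the multi-stream model considered here.

## II. Problem Setup and Preliminaries

At time $t\ge1$ we observe a row $X_t=(X_t^1,\dots,X_t^K)$. All entries are independent. For an unknown time $\tau\ge0$ and an unknown set $A\subseteq[K]$, the entry $X_t^k$ has density $f_1$ if $t>\tau$ and $k\in A$, and density $f_0$ otherwise. We write $\mathbf P_\tau^A$ for this law, $\mathbf P_\infty$ for the law with no change, and $F_A$ for the law of one post-change row.

Let $D(\cdot\|\cdot)$ be the Kullback–Leibler divergence, and put
$$\delta=\mathrm{TV}(f_0,f_1)>0,\qquad J=\chi^2(f_1\|f_0)<\infty,\qquad \kappa=J/\delta^2\ge4 .$$
Any pair with a bounded log-likelihood ratio has $J<\infty$. For unit-scale Laplace and Gaussian mean shifts of size at most one, which include those simulated in [1], $\kappa$ is bounded by an absolute constant. Throughout, $0<\varepsilon\le1$ and $L=\log\gamma\ge1$.

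**Definition 1 (Public-state $\varepsilon$-DP procedure).** The procedure starts from a data-independent seed $Y_0$ and draws messages $Y_t\sim Q_t(\cdot\mid X_t,Y_{<t})$. For every history $y$, event $E$, and rows $x,x'$ that differ in one entry,
$$Q_t(E\mid x,y)\le e^\varepsilon Q_t(E\mid x',y).\tag{1}$$
The alarm time $T\ge1$ is a stopping time of $(Y_t)$. The procedure has *no feedback* if each $Q_t$ depends on $Y_{<t}$ only through $Y_0$.

An entry enters only one kernel. Hence the whole message sequence is $\varepsilon$-DP, and $T$ satisfies the privacy definition of [1].

Conversely, let $Y_t$ be the memory of a streaming detector after it has processed row $t$. For two inputs that differ only in row $t$, the likelihood ratio of the memory trajectory is the ratio of the two update kernels at time $t$. Thus (1) expresses privacy of the whole trajectory. As in [12], each update is atomic.

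We require $\mathbf E_\infty T\ge\gamma$ and use the delay criteria of Pollak and Lorden:
$$\mathrm{CADD}^A(T)=\sup_\tau\mathbf E_\tau^A[T-\tau\mid T>\tau],$$
$$\mathrm{WADD}^A(T)=\sup_\tau\operatorname{ess\,sup}\mathbf E^A_\tau[(T-\tau)^+\mid\mathcal F_\tau].$$
Here $\mathcal F_\tau$ is generated by the data and messages up to time $\tau$. For $1\le m\le K$, define
$$\underline d(m)=\inf_T\max_{|A|\ge m}\mathrm{CADD}^A(T),\qquad \overline d(m)=\inf_T\max_{|A|\ge m}\mathrm{WADD}^A(T).$$
The infima are over public-state $\varepsilon$-DP procedures with $\mathbf E_\infty T\ge\gamma$. We have $\underline d(m)\le\overline d(m)$, and we will compare both with
$$\Phi(m)=1+\frac{\log(1+\varepsilon^2KL/m^2)}{(\varepsilon\delta)^2}+\frac{L}{(m\varepsilon\delta)^2}+\frac L{m\varepsilon\delta}+\frac L{m\delta^2}.$$

**Remark 1 (The delay criterion).** The WADD in [1] conditions on the data alone, so our upper bounds also hold for it. Read literally, that criterion admits no nontrivial lower bound for randomized rules. One can stop at time 1 with probability $1-\alpha$, and otherwise run the procedure of Section III with run length $\gamma/\alpha$. This meets the run-length constraint with delay $1+O(\alpha\log(\gamma/\alpha))$, which tends to 1 as $\alpha\to0$. Conditioning on $\{T>\tau\}$ or on $\mathcal F_\tau$ excludes such rules.

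## III. Proposed Method: DP-SCREEN-SUM

The procedure spends half of its privacy budget on screening individual streams. It spends the other half on noisy sums over groups of streams with similar screening records.

Let $B_t^k=\mathbb 1\{f_1(X_t^k)>f_0(X_t^k)\}$. Denote its mean under $f_0$ by $q$, so that its mean under $f_1$ is $q+\delta$.

Randomized response with parameter $\varepsilon'$ reports the sign $2B_t^k-1$ with probability $e^{\varepsilon'}/(1+e^{\varepsilon'})$, and the opposite sign otherwise. Put $h=\tanh(\varepsilon'/2)$, and let $Z_t^k$ be the report minus $(2q-1)h$. Then $Z_t^k$ lies in an interval of length 2. Its mean is $0$ under $f_0$ and $2\delta h$ under $f_1$.

In this section $\varepsilon'=\varepsilon/2$, so $h\ge\varepsilon/5$. Let $R$ be the least integer $r\ge0$ with $Ke^{-2r}\le\varepsilon^{-2}$. For $0\le r\le R$, set
$$w=\lceil4/(\delta h)^2\rceil\le101/(\varepsilon\delta)^2,\qquad v_r=e^{2(R-r)}/\varepsilon^2,\qquad x_r=L+r+2 .$$
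Then $v_r\ge Ke^{-2r}$ and $v_r\ge(R-r+1)/\varepsilon^2$. If $R\ge1$, then also $v_r\le e^2Ke^{-2r}$.

**Algorithm 1 (DP-SCREEN-SUM).** At each time $t$:

1. Set $G_{0,t}=[K]$ and $G_{R+1,t}=\emptyset$. For $1\le r\le R$, set $G_{r,t}=\emptyset$ if $t\le rw$, and otherwise
$$G_{r,t}=\Big\{k:\ \sum_{j=t-iw}^{t-1}Z_j^k\ge iw\delta h\ \text{ for all }1\le i\le r\Big\}.$$
2. Release $Z_t^1,\dots,Z_t^K$. With independent noise variables, also release
$$H_{r,t}=\sum_{k\in G_{r,t}\setminus G_{r+1,t}}(B_t^k-q)+\mathrm{Lap}(2/\varepsilon),\qquad0\le r\le R.$$
Discard the row, and put $U_{r,t}=\sum_{i=r}^RH_{i,t}$.
3. For each $0\le r\le R$ and each $n\in\{1,2,4,\dots\}$ dividing $t$, let $\lambda=\min\{\varepsilon/4,\ \delta,\ \sqrt{x_r/(nv_r)}\}$. Stop if
$$\sum_{j=t-n+1}^t\Big[\lambda U_{r,j}-\lambda^2\big(|G_{r,j}|/8+8v_r\big)\Big]\ge x_r.\tag{2}$$

**Theorem 1 (Privacy and ARL).** DP-SCREEN-SUM is a public-state $\varepsilon$-DP procedure, and $\mathbf E_\infty T\ge\gamma$.

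*Proof.* The groups are nested and are determined by earlier messages. Changing one entry affects one randomized response and moves one sum $H_{r,t}$ by at most 1. Each of these costs $\varepsilon/2$, which gives (1).

For $0\le\lambda\le\varepsilon/4$, the moment generating function of $\mathrm{Lap}(2/\varepsilon)$ is $(1-4\lambda^2/\varepsilon^2)^{-1}\le e^{8\lambda^2/\varepsilon^2}$. Together with Hoeffding's lemma, this gives
$$\mathbf E_\infty[e^{\lambda U_{r,t}}\mid\mathcal F_{t-1}]\le\exp\{\lambda^2(|G_{r,t}|/8+8v_r)\}.$$
So each test (2) fires with probability at most $e^{-x_r}$, and
$$\mathbf P_\infty(T\le t)\le\sum_{n\in\{1,2,4,\dots\}}\frac tn\sum_{r\ge0}e^{-x_r}\le\frac t{2\gamma}.$$
Therefore $\mathbf E_\infty T\ge\sum_{t\ge0}(1-t/(2\gamma))^+\ge\gamma$. ∎

**Theorem 2 (WADD of DP-SCREEN-SUM).** There is an absolute constant $C$ such that $\mathrm{WADD}^A(T)\le C\,\Phi(|A|)$ for every nonempty $A$. In particular, $\overline d(m)\le C\Phi(m)$.

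*Proof.* Let $m=|A|$ and fix $r\le R$. Let $n$ be the least element of $\{1,2,4,\dots\}$ with
$$n\ge64x_r\max\Big\{\frac4{m\varepsilon\delta},\ \frac1{m\delta^2},\ \frac{64v_r}{(m\delta)^2}\Big\}.\tag{3}$$
The corresponding $\lambda$ satisfies $\lambda\delta nm\ge64x_r$ and $\lambda^2nv_r\le x_r$. Also, $nm\delta^2\ge64$.

Condition on $\mathcal F_{t_0}$ for some $t_0\ge\tau$. The interval $(t_0,t_0+rw+2n]$ contains a block of length $n$ tested in (2), together with the $rw$ preceding steps. Summing over that block, define
$$S_1=\sum_t|G_{r,t}\cap A|,\qquad S_0=\sum_t|G_{r,t}\setminus A|,\qquad\Xi=\sum_tU_{r,t}-\delta S_1 .$$

By Hoeffding's inequality, an affected stream is missing from $G_{r,t}$ with probability at most $\sum_{i\ge1}e^{-2i}<1/6$. An unaffected stream belongs to $G_{r,t}$ with probability at most $e^{-2r}$. Thus $\mathbf E[nm-S_1]\le nm/6$ and $\mathbf ES_0\le nv_r$. The variable $\Xi$ is a sum of martingale differences, and
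$$\mathbf E\,\Xi^2\le\mathbf E[S_1+S_0]/4+8nv_r\le nm/4+9nv_r.$$

By the Markov and Chebyshev inequalities, with probability at least $1-\frac13-\frac18-\frac14>\frac14$,
$$S_1\ge nm/2,\qquad S_0\le8nv_r,\qquad\Xi\ge-\sqrt{nm}-6\sqrt{nv_r}.$$
On this event, since $\lambda\le\delta$, the left side of (2) is at least
$$\tfrac78\lambda\delta S_1-\lambda\sqrt{nm}-6\sqrt{x_r}-9x_r\ \ge\ \big(\tfrac7{16}-\tfrac18\big)\lambda\delta nm-15x_r\ \ge\ x_r .$$
Applying this to consecutive intervals gives $\mathrm{WADD}^A(T)\le4(rw+2n)$.

Now put $y=\varepsilon^2KL/m^2$ and choose $r=\min\{R,\lfloor\log(1+y)\rfloor\}$. Then $r/(\varepsilon\delta)^2\le\Phi(m)$ and $x_r\le3L+r$. Hence $rw$ and the first two terms of (3) are $O(\Phi(m))$. If $r=R$, then $v_r=\varepsilon^{-2}$ and the same holds for the third term. If $r<R$, then $e^{-r}\le e/(1+y)$ and $x_r\le3Le^r$, so
$$\frac{x_rv_r}{(m\delta)^2}\le\frac{3e^2ye^{-r}}{(\varepsilon\delta)^2}\le\frac{3e^3}{(\varepsilon\delta)^2}\cdot\frac y{1+y}\le\frac{3e^3\log(1+y)}{(\varepsilon\delta)^2}.$$
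Thus $n=O(\Phi(m))$ in both cases. The last claim follows because $\Phi$ is decreasing. ∎

## IV. Lower Bounds and the Exact Constant

### A. Information Carried by the Messages

Put $\eta=\delta(e^\varepsilon-1)$, so that $\varepsilon\delta\le\eta\le2\varepsilon\delta$. Let $g(x)=\min\{x^2/2,x\}$. For a kernel satisfying (1) and a fixed history, let $Q_A$ be the law of the message when the row has law $F_A$. The first lemma uses the usual contraction argument of local privacy [18].

**Lemma 1.** If $|A\triangle A'|=j$, then $|\log(dQ_A/dQ_{A'})|\le j\eta$ and $D(Q_A\|Q_{A'})\le g(j\eta)$. If $j=1$ and $u>0$, then
$$\int(dQ_A/dQ_{A'})^{1+u}\,dQ_{A'}\le e^{u(1+u)\eta^2/2}.$$

*Proof.* Suppose $A\triangle A'=\{k\}$. Let $\psi(x)$ be the probability of an event $E$ when entry $k$ equals $x$ and the other entries are drawn as under $F_A$. By (1), $\sup\psi\le e^\varepsilon\inf\psi$. Hence
$$|Q_A(E)-Q_{A'}(E)|\le\delta(\sup\psi-\inf\psi)\le\eta\min\{Q_A(E),Q_{A'}(E)\}.$$
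Chaining $j$ such steps bounds the log-likelihood ratio, and hence the divergence, by $j\eta$.

The remaining claims follow from [19, Prop. 3.3]: if $|\log(dP/dP')|\le x$, then the Rényi divergence of order $\alpha\ge1$ is at most $\alpha x^2/2$. ∎

We next pass to a testing problem, following Lai [17]. Let $\mathbf E_\infty T\ge\gamma$, and let $1\le n\le\sqrt\gamma$ be an integer. There is a $\tau$ with $\mathbf P_\infty(T>\tau)>0$ and
$$\mathbf P_\infty(T\le\tau+n\mid T>\tau)\le n/\gamma.$$
Otherwise we would have $\mathbf E_\infty T\le n\sum_{j\ge0}\mathbf P_\infty(T>jn)<n\sum_{j\ge0}(1-n/\gamma)^j=\gamma$.

Condition on $\{T>\tau\}$, absorb the messages up to time $\tau$ into $Y_0$, and restart the clock at $\tau$. Draw $A$ independently of $Y_0$, with independent Bernoulli($p$) indicators $\theta_k=\mathbb 1\{k\in A\}$. Let $P$ be the joint law of $(A,Y_0,\dots,Y_n)$ and $P_Y$ its message marginal. Let $P_A$ be the law of the messages for a given $A$.

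With $E=\{T\le n\}$ and $d=\max_{|A|\ge m}\mathrm{CADD}^A(T)$, the choice of $\tau$ and Markov's inequality give
$$P_\emptyset(E)\le e^{-L/2},\qquad P(E)\ge P(|A|\ge m)\,(1-d/n).\tag{4}$$
By data processing, every message law $P'$ and event $E'\subseteq E$ satisfy
$$D(P'\|P_\emptyset)\ge P'(E')L/2-\log2.\tag{5}$$

The central quantities are the posterior probabilities
$$\pi_{k,t}=P(\theta_k=1\mid\theta_1,\dots,\theta_{k-1},Y_0,\dots,Y_t).$$

**Lemma 2.** For $u>0$, $\ \mathbf E\,\pi_{k,t}^{1+u}\le p^{1+u}e^{u(1+u)t\eta^2/2}$.

*Proof.* The case $p=1$ is trivial. Otherwise let $\mu_i$ be the law of $(\theta_{<k},Y_{\le t})$ given $\theta_k=i$, and let $\mu=(1-p)\mu_0+p\mu_1$. Write $\Psi(\mu_1,\mu)=\int(d\mu_1/d\mu)^{1+u}d\mu$. Since $\pi_{k,t}=p\,d\mu_1/d\mu$, the expectation equals $p^{1+u}\Psi(\mu_1,\mu)$.

The functional $\Psi$ is convex in its second argument and is at least 1. Hence
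$$\Psi(\mu_1,\mu)\le(1-p)\Psi(\mu_1,\mu_0)+p\le\Psi(\mu_1,\mu_0).$$
Revealing $\theta_{>k}$ as well can only increase $\Psi(\mu_1,\mu_0)$. The likelihood ratio then becomes a product of $t$ one-step ratios between sets that differ only in $k$. Apply Lemma 1 to each factor, conditionally on the past. ∎

**Lemma 3.** $D(P_Y\|P_\emptyset)\le JKp^2\,(e^{n\eta^2}-1)/\eta^2$.

*Proof.* Use the chain rule over time, data processing from $X_t$ to $Y_t$, and the chain rule over streams. This gives
$$D(P_Y\|P_\emptyset)\le\sum_{t=1}^n\sum_{k=1}^K\mathbf E\,D\big(\mathrm{Law}(X_t^k\mid X_t^{<k},Y_{<t})\,\big\|\,f_0\big).$$
By convexity, conditioning also on $\theta_{<k}$ can only increase each term.

Given $(\theta_{<k},Y_{<t})$, the entries $X_t^{<k}$ are independent of $(\theta_k,X_t^k)$. The conditional density of $X_t^k$ is therefore $(1-\pi_{k,t-1})f_0+\pi_{k,t-1}f_1$. Its divergence from $f_0$ is at most its $\chi^2$-divergence, which is $J\pi_{k,t-1}^2$. By Lemma 2 with $u=1$, this has mean at most $Jp^2e^{(t-1)\eta^2}$. Summing over $k$ and $t$ finishes the proof. ∎

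### B. The Optimal Order

**Theorem 3 (Minimax lower bound).** There is an absolute constant $c>0$ such that, for $L\ge12$ and $1\le m\le K$,
$$\underline d(m)\ge c\min\{\Phi(m)/\kappa,\ \sqrt\gamma\}.$$
Under the same conditions, every public-state $\varepsilon$-DP procedure with no feedback and $\mathbf E_\infty T\ge\gamma$ satisfies
$$\max_{|A|\ge m}\mathrm{CADD}^A(T)\ge c\min\Big\{\frac L{m(\varepsilon\delta)^2+Jm^2/K},\ \sqrt\gamma\Big\}.\tag{6}$$

*Proof.* We have $d\ge1$ and may assume $d<\infty$. Let $n=\lceil2d\rceil\le3d$. If $n>\sqrt\gamma$, there is nothing to prove.

Otherwise take $p=m/K$. A binomial law with integer mean has that mean as its median [20], so (4) gives $P(E)\ge1/4$. By (5),
$$D(P_Y\|P_\emptyset)\ge L/8-\log2\ge L/16.\tag{7}$$
Lemma 3 and concavity of the logarithm now yield
$$n\ge\frac1{\eta^2}\log\Big(1+\frac{\eta^2KL}{16Jm^2}\Big)\ge\frac{\log(1+\varepsilon^2KL/m^2)}{64\kappa(\varepsilon\delta)^2}.$$

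Next, $D(Q_A\|Q_\emptyset)\le\min\{g(|A|\eta),|A|J\}$ by Lemma 1 and data processing. Since $\mathbf E|A|=m$ and $\mathbf E|A|^2\le2m^2$, convexity and the chain rule give
$$D(P_Y\|P_\emptyset)\le\mathbf E\,D(P_A\|P_\emptyset)\le n\min\{m^2\eta^2,\ m\eta,\ m\kappa\delta^2\}.$$
With (7), this bounds $n$ from below by a constant multiple of each of the last three terms of $\Phi(m)/\kappa$. The first claim follows.

Without feedback, the messages are independent given $(A,Y_0)$. Fix $Y_0$ and $t$, and let $\bar Q=\mathbf EQ_A$. Time $t$ contributes
$$\mathbf E\,D(Q_A\|Q_\emptyset)=I(A;Y_t)+D(\bar Q\|Q_\emptyset)$$
to $\mathbf E\,D(P_A\|P_\emptyset)$. The second term is at most $Kp^2J$ by data processing. Since the $\theta_k$ are independent,
$$I(A;Y_t)\le\sum_kI\big(\theta_k;Y_t\mid(\theta_j)_{j\ne k}\big)\le\sum_kp\,\mathbf E\,D(Q_{A\cup\{k\}}\|Q_{A\setminus\{k\}})\le m\eta^2/2 .$$
Summing over $t$ and using (7) proves (6). ∎

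Theorems 2 and 3 determine both minimax delays up to a factor $O(\kappa)$ whenever $L\ge12$ and $\Phi(m)\le\sqrt\gamma$.

### C. The Exact Constant

Define
$$M=\max\{\sqrt L,\varepsilon L\},\qquad a=\log\frac mM,\qquad b=\log\frac{\varepsilon^2KL}{m^2}.$$
For $a\ge0$ and $b>0$, let
$$s(a,b)=\begin{cases}b,&b\le2a,\\[2pt]2\big(\sqrt{b+2a}-\sqrt a\big)^2,&b>2a.\end{cases}$$

**Theorem 4 (First-order minimax delay).** Fix $(f_0,f_1)$. Consider any sequence of parameters $(K,m,\varepsilon,\gamma)$ with $\varepsilon\to0$, $b\to\infty$, $m\ge M$ and $b/\varepsilon^2=o(\sqrt\gamma)$. Then
$$\underline d(m)\sim\overline d(m)\sim\frac{s(a,b)}{(\varepsilon\delta)^2}.$$

In its logarithmic regime, Chan's non-private delay [4] for a unit Gaussian shift is $s(\log(m/L),\log(KL/m^2))$ to first order. Theorem 4 differs from it in three ways:

- Time is slowed by the factor $(\varepsilon\delta)^{-2}$.
- The number of streams $K$ is replaced by $\varepsilon^2K$.
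- In the first argument, $L$ is replaced by $M$. This is the order of the number of affected streams that screening must retain.

Lemma 3 alone gives the lower bound when $b\le2a$. When $b>2a$, we must treat the few streams with large posterior probability separately.

*Proof of the lower bound.* Write $s=s(a,b)$ and fix $\zeta\in(0,1)$. Take $n=\lfloor(1-\zeta)s/\eta^2\rfloor$ and $p=2m/K$.

The assumptions imply $L\to\infty$, $m\to\infty$ and $m/K\le\varepsilon e^{-b}$. Thus $p<1$ eventually, and $P(|A|\ge m)\to1$. Step 1 shows that $s\le2b$, so $n\le\sqrt\gamma$ eventually. We will prove that $P(E)\to0$ uniformly over procedures. Then (4) gives $d\ge(1-o(1))n$. This suffices, because $\eta\sim\varepsilon\delta$ and $\zeta$ is arbitrary.

*Step 1: choice of a moment.* For $0<u\le1$, let
$$\varphi(u)=2\Big(\frac{b+2a}{1+u}-\frac au\Big)=\frac{2\,(b+a-a/u)}{1+u}.$$
Differentiation shows that $\sup\varphi=s$. The maximizer is $u^*=\min\{1,\sqrt a/(\sqrt{b+2a}-\sqrt a)\}$, understood as a limit if $a=0$. Since $\varphi(1)=b$ and $\varphi\le2b$, we have $b\le s\le2b$.

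Put $u=\max\{u^*,\zeta/2\}$. The function $(1+u)\varphi(u)$ is nondecreasing, so $\varphi(u)\ge(1-\zeta/2)s$. Consequently,
$$(1-u)a-ub+\frac{u(1+u)}2n\eta^2=-\frac{u(1+u)}2\big(\varphi(u)-n\eta^2\big)\le-\frac{\zeta^2b}8.\tag{8}$$

*Step 2: few affected streams have a large posterior.* Set $\rho=\varepsilon^2L/M$ and
$$A_t=\{k\in A:\pi_{k,t}\le\rho\},\qquad N_t=|A\setminus A_t|,\qquad V_t=\sum_k\pi_{k,t}^2\mathbb 1\{\pi_{k,t}\le\rho\}.$$
Let $\pi_k^*=\max_{t\le n}\pi_{k,t}$ and $\Gamma=\sum_k\mathbf E(\pi_k^*)^{1+u}$. For fixed $k$, the process $\pi_{k,t}$ is a martingale in $t$. Doob's $L^{1+u}$ inequality, Lemma 2 and (8) give
$$\frac\Gamma{M\rho^u}\le\frac{64}{\zeta^2}\Big(\frac mM\Big)^{1-u}\Big(\frac{m^2}{\varepsilon^2KL}\Big)^ue^{u(1+u)n\eta^2/2}\le\omega^2,\qquad\omega:=\frac8\zeta e^{-\zeta^2b/16}.$$
Note that $b\omega\to0$. In particular, we may assume $\omega\le1$.

Pointwise, we have
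$$\max_tV_t\le\rho^{1-u}\sum_k(\pi_k^*)^{1+u},\qquad\max_tN_t\le\rho^{-u}\sum_k\theta_k(\pi_k^*)^u.$$
Moreover, $\mathbf E[\theta_k(\pi_k^*)^u]=\mathbf E[\pi_{k,n}(\pi_k^*)^u]\le\mathbf E(\pi_k^*)^{1+u}$. Hence $\mathbf E\max_tV_t\le\omega^2\varepsilon^2L$ and $\mathbf E\max_tN_t\le\omega^2M$. By Markov's inequality, the decreasing events
$$\mathcal G_t=\{N_j\le\omega M\text{ and }V_j\le\omega\varepsilon^2L\text{ for all }0\le j\le t\}$$
satisfy $P(\mathcal G_n^c)\le2\omega$.

*Step 3: a modified law.* From now on, regard $\pi_{k,t}$, $A_t$ and $\mathcal G_t$ as fixed functions of $(A,Y_{\le t})$. Define $\tilde P$ like $P$, except that row $t+1$ is drawn from $F_\emptyset$ whenever $\mathcal G_t$ fails. The two laws are equivalent by Lemma 1. As laws of $(A,Y_{\le t})$, they coincide on $\mathcal G_t$. In particular, $\mathrm{TV}(P,\tilde P)\le2\omega$.

Let $W_t$ be the likelihood ratio of $P$ to $\tilde P$ for the messages $Y_{\le t}$. By Bayes' rule, for every set $S$,
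$$\tilde P(A=S,\ \mathcal G_t\mid Y_{\le t})=W_t\,P(A=S,\ \mathcal G_t\mid Y_{\le t}).\tag{9}$$
Let $T'$ be the first time at which $W_t>2$. Then $P(T'\le n)\ge2\tilde P(T'\le n)$, so the total variation bound gives $\tilde P(T'\le n)\le2\omega$.

*Step 4: the information in one message.* Fix $t<n$ and a history $Y_{\le t}$ with $W_t\le2$. Let $\nu$ and $\tilde\nu$ be the posterior laws of $A$ under $P$ and $\tilde P$. Let $\mathcal A$ be the family of sets for which $\mathcal G_t$ holds. Under $\tilde P$, the next message has law
$$\mu=\sum_{A\in\mathcal A}\tilde\nu(A)Q_A+\tilde\nu(\mathcal A^c)Q_\emptyset .$$
Let $\mu'$ be the same mixture with $Q_{A_t}$ in place of $Q_A$. By joint convexity and Lemma 1,
$$D(\mu\|\mu')\le g(\omega M\eta)\le\omega\,g(M\eta)\le2\omega\varepsilon^2L.\tag{10}$$
The last step uses $\eta\le2\varepsilon$, with the quadratic branch of $g$ if $M=\sqrt L$ and the linear branch if $M=\varepsilon L$.

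Under $F_\emptyset$, the likelihood ratios of $F_S$ and $F_{S'}$ have covariance $(1+J)^{|S\cap S'|}-1\ge0$. Data processing and (9) therefore give
$$\chi^2(\mu'\|Q_\emptyset)\le4\,\mathbf E_{\nu\otimes\nu}\Big[\big((1+J)^{|A_t\cap A'_t|}-1\big)\mathbb 1\{A,A'\in\mathcal A\}\Big].\tag{11}$$
Here $A'$ is an independent copy of $A$ under $\nu$, and primed quantities refer to it.

Reveal the pairs $(\theta_k,\theta'_k)$ in the order $k=1,\dots,K$. Given the earlier pairs, the indicator $I_k=\mathbb 1\{k\in A_t\cap A_t'\}$ has mean
$$c_k=\pi_{k,t}\pi'_{k,t}\mathbb 1\{\pi_{k,t}\le\rho,\ \pi'_{k,t}\le\rho\}.$$
Put $v=\omega\varepsilon^2L$. If $A,A'\in\mathcal A$, then $\sum_kc_k\le(V_t+V_t')/2\le v$. On that event, $I_k$ equals $\hat I_k=I_k\mathbb 1\{c_1+\dots+c_k\le v\}$ for every $k$.

The conditional means $\hat c_k$ of the $\hat I_k$ always sum to at most $v$, and $\prod_{j\le k}(1+J)^{\hat I_j}e^{-J\hat c_j}$ is a supermartingale. Hence $\mathbf E(1+J)^{\sum_k\hat I_k}\le e^{Jv}$. By (11),
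$$1+\chi^2(\mu'\|Q_\emptyset)\le1+4(e^{Jv}-1)\le e^{4Jv}.$$

The Donsker–Varadhan inequality gives
$$\int\log\frac{d\mu'}{dQ_\emptyset}\,d\mu\le D(\mu\|\mu')+\log\big(1+\chi^2(\mu'\|Q_\emptyset)\big).$$
Adding $D(\mu\|\mu')$ to both sides and using (10), we obtain
$$D(\mu\|Q_\emptyset)\le4(1+J)\,\omega\varepsilon^2L.$$

*Step 5: conclusion.* Stop the message sequence at $T'\wedge n$. By the chain rule and Step 4, the divergence between its laws under $\tilde P$ and $P_\emptyset$ is at most
$$4(1+J)\,\omega\varepsilon^2Ln=O(b\omega)L=o(L).$$
The event $E'=E\cap\{T'>n\}$ is determined by the stopped sequence. Applying (5) to that sequence gives $\tilde P(E')\to0$. Therefore $P(E)\le\tilde P(E')+4\omega\to0$. ∎

*Proof of the upper bound.* We use a single screening level, tuned to $m$. Fix $\zeta\in(0,1/2)$ and apply randomized response with $\varepsilon'=(1-\zeta)\varepsilon$. Set
$$n_1=\Big\lceil\frac{(\sqrt s+2\zeta\sqrt b)^2}{(2\delta h)^2}\Big\rceil,\quad n_2=\Big\lceil\frac{\sqrt b}{\varepsilon^2}\Big\rceil,\quad z_0=\min\{\sqrt b,\sqrt{2a}\},\quad z=\sqrt s+z_0 .$$
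In both cases of the definition of $s$, we have $z^2/2=b+z_0^2$.

Divide time into blocks of length $n_2$. At the start of a block, let $G$ consist of the streams whose last $n_1$ values $Z_t^k$ sum to at least $z\sqrt{n_1}$. Take $G=\emptyset$ if fewer than $n_1$ values exist. At each time in the block, release the $Z_t^k$ and
$$H_t=\sum_{k\in G}(B_t^k-q)+\mathrm{Lap}(1/(\zeta\varepsilon)).$$
These messages satisfy (1). Put $\sigma^2=n_2(|G|/4+2/(\zeta\varepsilon)^2)$ and $x=L+1$. Stop at the end of the block if
$$\sum_tH_t\ge2\sigma\sqrt x+2x/(\zeta\varepsilon).\tag{12}$$

*False alarms.* Under $\mathbf P_\infty$ and given $G$, the log moment generating function of the block sum is at most $\lambda^2\sigma^2$ for $0\le\lambda\le\zeta\varepsilon/2$. Taking $\lambda=\min\{\zeta\varepsilon/2,\sqrt x/\sigma\}$ shows that (12) has probability at most $e^{-x}\le1/(2\gamma)$. As in Theorem 1, $\mathbf E_\infty T\ge\gamma$.

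*Screening.* Let $|A|\ge m$. Consider a block whose screening window lies after the change, and condition on everything before that window. Let $p_0$ and $p_1$ be the probabilities that an unaffected and an affected stream are selected. Hoeffding's inequality gives $p_0\le e^{-b-z_0^2}$.

We claim that eventually $p_1\ge\frac12e^{-z_0^2/2}$. For an affected stream, $z$ exceeds the mean of the normalized sum by at most $z_0-2\zeta\sqrt b$. If $z_0\le\zeta\sqrt b$, the claim follows from Chebyshev's inequality.

Otherwise the gap is at most $(1-2\zeta)z_0$, which tends to infinity and is $o(\sqrt{n_1})$. We use Kolmogorov's lower bound [21, Lemma 8.1]. It states that a sum of independent, centered, uniformly bounded variables with total variance $V$ exceeds $y\sqrt V$ with probability at least $e^{-(1+o(1))y^2/2}$, if $y\to\infty$ and $y=o(\sqrt V)$. Since $\operatorname{Var}Z_t^k\to1$, this proves the claim.

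*Detection.* With $\bar m=|A|p_1$, these estimates give
$$\bar m\ge M/2\to\infty,\qquad Kp_0\le4\bar m^2/(\varepsilon^2L).$$
The first inequality also shows that $\bar m$ and $\varepsilon^{-2}$ are both $O(\bar m^2/(\varepsilon^2L))$. By the Chebyshev and Markov inequalities, uniformly in $A$,
$$|G\cap A|=(1+o_P(1))\bar m,\qquad\sigma^2=O_P\big(n_2\bar m^2/(\varepsilon^2L)\big).$$

Given $G$, the block sum has mean $n_2\delta|G\cap A|$ and variance at most $\sigma^2$. Since $n_2\varepsilon^2\to\infty$ and $L/\varepsilon\le2\bar m/\varepsilon^2$, both $\sigma$ and the threshold in (12) are $o_P(n_2\bar m)$. So (12) holds with probability $1-o(1)$.

Every post-change interval of length $n_1+2n_2$ contains such a block together with its screening window. Therefore
$$\overline d(m)\le(1+o(1))(n_1+2n_2)\le(1+o(1))\Big(\frac{1+2\zeta}{1-\zeta}\Big)^2\frac s{(\varepsilon\delta)^2}.$$
Letting $\zeta\to0$ completes the proof. ∎

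## V. Comparison with DP-SUM-CUSUM

Fix a pair $(f_0,f_1)$ whose log-likelihood ratio has finite range $\Delta$. To certify run length $\gamma$, Theorem 2 of [1] needs a threshold of at least $2\Delta(K+L)/\varepsilon$. The leading term of the delay bound in [1, Theorem 3] then has order at least $(K+L)/(m\varepsilon)$.

Since $\log(1+y)\le\sqrt y$, our Theorem 2 gives
$$\overline d(m)=O\Big(1+\frac{\sqrt{KL}+L}{m\varepsilon}+\frac L{(m\varepsilon)^2}\Big).$$
For $m\varepsilon\ge1$, this matches or improves the order of the guarantee in [1], with every stored statistic safe to publish. For $m\varepsilon<1$ and $\gamma\to\infty$, Theorem 3 shows that a public state costs a further factor of order $1/(m\varepsilon)$ over the rate $L/(m\varepsilon)$.

**Remark 2 (A secret memory can also help when $m\varepsilon\ge1$).** For known $m$, use blocks of length $n$ with fresh noise in each block. Stop when
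$$\max_{|S|=m}\sum_{k\in S}\sum_t(B_t^k-q)+\mathrm{Lap}(1/\varepsilon)\ge nm\delta/2.$$
Each entry affects one block statistic, by at most 1, so the alarm time is $\varepsilon$-DP in the sense of [1]. Both error probabilities of a block are at most $\binom Kme^{-nm\delta^2/8}+e^{-\varepsilon nm\delta/4}$. A suitable $n$ therefore gives run length at least $\gamma$ and delay $O(\log(eK/m)+L/(m\varepsilon))$.

**Example.** Let $K=N^{10}$, $m=N^4$, $\varepsilon=N^{-2}$ and $L=N^5$, with $N\to\infty$. Then $a=\log N$ and $b=3\log N$, and the delays are as follows.

| Procedure or class | Delay |
|---|---|
| Guarantee for DP-SUM-CUSUM in [1] | order at least $N^8$ |
| Any public-state procedure with no feedback, by (6) | $\Omega(N^5)$ |
| Best public-state procedure, by Theorem 4 | $\sim2(\sqrt5-1)^2\delta^{-2}N^4\log N$ |
| Secret memory, by Remark 2 | $O(N^3)$ |

## VI. Conclusion

For streams with a common known pair of distributions, we determined the order of the minimax delay when every stored statistic must be private, provided that delay is $O(\sqrt\gamma)$. We also found its exact constant in the regime of Theorem 4. The lower bounds apply to public-state procedures, and Remark 2 shows that they fail in general for the larger class with a secret memory.

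The procedure that attains the exact constant uses $m$, and we have not shown that this can be avoided. Exact constants in the remaining regimes and matching bounds for heterogeneous streams are also left open.
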